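\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Sustaining Competitive Prices in Linear Fisher Markets:\\ Rationing, Information and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitive equilibrium is the standard prediction for a linear Fisher market. Li and Tang showed that it survives non-personalized price competition if a deviating seller expects the worst revenue-optimal stable allocation. We ask how far this result extends when a fixed revenue-optimal rationing rule selects the allocation instead.

With exact valuations, a simple rule makes the competitive prices a Nash equilibrium. If a rule sees only budgets, prices, ownership and valuations accurate to a factor $\rho>1$, the least worst-case factor by which a deviator can multiply its revenue is exactly $1+1/\sum_{t\ge1}\rho^{-t(t+1)}$. An error of one percent can thus be worth more than twelve percent of revenue. For stable rules that see the buyers' rankings but neither valuations nor ownership, the best factor is exactly $2$. Giving these rules the estimates lowers it to $1+\Theta(\sqrt{\rho-1})$ as $\rho\to1$. We also settle the budget depletion problem of Li and Tang: every maximin equilibrium spends at least half of the total budget, and one half is best possible.
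\end{abstract}

\section{Introduction}

In a linear Fisher market, buyers with fixed budgets and linear utilities share a set of divisible items. Its competitive equilibrium clears the market and is described by a convex program \citep{eg}. When sellers choose their own prices, the market need not clear. Cheap items must be rationed, and the buyers who are turned away take their money elsewhere. The profit from a price change therefore depends on who is turned away. This dependence is well known for a single homogeneous good, where the conclusions of \citet{ks} can fail under other rationing rules \citep{dd}.

\citet{lt} introduced price competition into linear Fisher markets. Their central positive result (Theorem 3 there) says that, without personalization, every competitive equilibrium is a \emph{maximin equilibrium}: after any deviation, \emph{some} revenue-optimal stable allocation leaves the deviator no better off. That allocation is built from the exact equilibrium of the market. They also show by example that a seller who controls its own priorities may gain. These results do not say what happens when a neutral party, with the information it actually has, does the rationing. Other pricing games, with a single combinatorial buyer \citep{bnp} or with non-rival data \citep{cgss}, involve no rationing among buyers.

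We measure a rationing rule by the largest factor by which a seller can multiply its revenue by leaving the competitive prices. This is a seller-side version of the \emph{incentive ratio}, studied by \citet{cdzz} for buyers who misreport. Asking how well a rule can do with partial information follows the literature on distortion \citep{pr}.

\subsection{Markets Cleared by a Rationing Rule}

Think of a platform on which independent sellers post one price per item. The platform knows the prices and the budgets, and it may have three further kinds of information. It may have \emph{estimates} of the valuations, as when it predicts values and buys on behalf of advertisers. It may see \emph{preferences}, that is, how each buyer ranks the items at the posted prices. Finally, it may use \emph{ownership}, which a platform that treats listings neutrally does not do. As in Li and Tang's non-personalized markets, we always require the allocation to maximize total revenue. In particular, the platform cannot deter deviations by shutting down trade.

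\subsection{Our Results}

With exact valuations, the maximin assumption can be removed. One stable rule sells out every item priced at or below its competitive price, whatever the other prices are (Theorem~\ref{thm:exact}). The competitive prices are then a Nash equilibrium for every ownership. Our main results are lower bounds showing how this breaks down with less information.

\textbf{Estimates and ownership.}
If values are known up to a factor $\rho>1$ and preferences are not observed, the optimal incentive ratio is exactly
\[
1+\frac1{\theta(\rho)},\qquad \theta(\rho)=\sum_{t\ge1}\rho^{-t(t+1)}
\]
(Theorem~\ref{thm:theta}). The worst case is over all numbers of sellers, and three sellers already force half of this gain. The lower bound covers randomized rules and does not use stability. The matching rule is stable up to a factor $\rho^2$.

\textbf{Preferences without ownership.}
Among stable rules that see only preferences, the optimal ratio is exactly $2$, already with two sellers. The lower bound applies to proportional rationing and to serving buyers in any fixed or random order. So equal treatment of buyers does not by itself protect the competitive prices. If estimates are added, the optimal ratio lies between $2-1/\rho^2$ and $2-1/(\rho^2+1)$, and it is $1+\Theta(\sqrt{\rho-1})$ as $\rho\to1$ (Theorem~\ref{thm:blind}).

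\textbf{Preferences with ownership.}
These two together suffice for ratio $1$ (Proposition~\ref{prop:both}). Hence the information withheld in each of the lower bounds above is essential to it.

\textbf{Budget depletion.}
\citet[Appendix B.2]{lt} leave open whether buyers spend all their money at every maximin equilibrium. They need not. At least half of the total budget is spent, and this bound is tight over markets with arbitrarily many sellers (Theorem~\ref{thm:half}).

\subsection{Techniques and Structures}

All our lower bounds for rules come from one family of markets, a star of chains. A single price vector looks like a deviation from competitive prices in each of many markets that the rule cannot tell apart, and there is too little unsold supply to punish all of these deviations. Having to punish several possible deviators at once is a familiar obstacle in Nash implementation \citep{dsv}. The new point is quantitative: estimation errors compound along a chain, which turns an error $\varepsilon$ into a gain of order $\sqrt\varepsilon$.

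The matching bound rests on a sharp sensitivity inequality for competitive prices (Lemma~\ref{lem:sens}). Continuity of these prices in the market data is known \citep{mv}. Our inequality bounds their total increase in terms of only those items whose prices increase.

The rule for exact valuations solves a transportation problem with logarithmic weights. This objective comes from the program of \citet{shmyrev}, and \citet{cole} use it with caps on the earnings of items. We use it as a rationing rule at non-equilibrium prices.

\section{Preliminaries}

A \textbf{market} has buyers $i\in I$ with budgets $B_i>0$, divisible items $j\in J$ of unit supply, and values $v_{ij}\ge0$. Item $j$ is \textbf{acceptable} to $i$ if $v_{ij}>0$. Every buyer has an acceptable item, and every item is acceptable to some buyer. The items are partitioned among sellers, with seller $k$ owning $J_k$. Let $B=\sum_iB_i$. For a vector $z$ indexed by items, write $z(S)=\sum_{j\in S}z_j$.

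Each item has a single price $p_j>0$. Its \textbf{bang-per-buck} for buyer $i$ is $\beta_{ij}=v_{ij}/p_j$. The \textbf{preference} of $i$ consists of its acceptable set, weakly ordered by bang-per-buck.

We describe an \textbf{allocation} by the money $f_{ij}\ge0$ spent on acceptable pairs. It must satisfy $\sum_jf_{ij}\le B_i$ and $f_j:=\sum_if_{ij}\le p_j$. Seller $k$ earns $f(J_k)$, and item $j$ is \textbf{sold out} if $f_j=p_j$.
\begin{itemize}
\item $f$ is \textbf{revenue-optimal} if it maximizes $f(J)$ over all allocations.
\item $f$ is \textbf{$\gamma$-stable} if, whenever $j$ is acceptable to $i$ and not sold out, $i$ spends its whole budget and buys only items $h$ with $\gamma\beta_{ih}\ge\beta_{ij}$. It is \textbf{stable} if it is $1$-stable.
\end{itemize}
This is Li and Tang's stability for non-personalized prices with natural priorities. It depends on the values only through the preferences.

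A \textbf{competitive equilibrium} $(p^*,f^*)$ sells out every item and exhausts every budget, and each buyer buys only items of maximum bang-per-buck. It exists, and $p^*$ is unique and positive \citep{eg}. Note that $p^*(J)=B$. Given posted prices $p$, the \textbf{markup} of item $j$ is $\lambda_j=p_j/p^*_j$. Since $v_{ij}/p^*_j=\beta_{ij}\lambda_j$, we have
\begin{equation}\label{eq:mbb}
\frac{\beta_{ij}}{\beta_{ih}}\ge\frac{\lambda_h}{\lambda_j}
\qquad\text{whenever $f^*_{ij}>0$ and $h$ is acceptable to $i$.}
\end{equation}

\section{Rationing Rules and Incentive Ratio}\label{sec:rules}

\begin{definition}
A \textbf{$\rho$-estimate} of $v$ is a matrix $w$ with $v_{ij}\le w_{ij}\le\rho v_{ij}$ for all $i,j$. A \textbf{rule} receives the budgets, the prices and some specified further information, which always reveals the acceptable pairs. It returns a revenue-optimal allocation, possibly at random.

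The \textbf{incentive ratio} of a rule is the supremum of $\mathbb E[f(J_k)]/p^*(J_k)$ over all markets, all admissible estimates (if it receives one), all sellers $k$, and all prices $p$ that agree with $p^*$ outside $J_k$.
\end{definition}

At $p^*$ every rule sells everything, so seller $k$ earns $p^*(J_k)$. Ratio $1$ therefore means that $p^*$ is always a Nash equilibrium of the sellers' game.

The \textbf{logarithmic rule} for $v$ returns a revenue-optimal allocation that maximizes $\sum_{i,j}f_{ij}\ln\beta_{ij}$. This allocation is stable. Indeed, if $j$ is acceptable to $i$ and not sold out, unspent money of $i$ could raise the revenue, and money spent on a worse item could raise the logarithmic objective. In particular, requiring stability does not lower the optimal revenue.

To compare an allocation $f$ with $f^*$, define an \textbf{exchange path} to be a sequence $j_0,i_1,j_1,\dots,i_m,j_m$ of distinct items and buyers such that $j_0$ is not sold out in $f$, and
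\[
f^*_{i_sj_{s-1}}>0,\qquad f_{i_sj_s}>0\qquad(1\le s\le m).
\]
To \textbf{undo} the path, each $i_s$ moves the same small amount of money from $j_s$ to $j_{s-1}$. This is feasible and preserves total revenue. Every prefix ending at an item can be undone in the same way. The next lemma is a flow decomposition, proved in Appendix~\ref{app:paths}.

\begin{lemma}\label{lem:paths}
Let $f$ be revenue-optimal at $p$, and let $Z=\{j:f_j<p_j\le p^*_j\}$. There is a family of positively weighted exchange paths starting in $Z$ such that:
\begin{enumerate}
\item the paths starting at $j\in Z$ have total weight $p^*_j-f_j$;
\item every path ends at an item $j$ with $\lambda_j>1$, and the weight ending at $j$ is at most $p_j-p^*_j$;
\item the weight entering any item $j$ is at most $p_j$, and the weight leaving it is at most $p^*_j$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Exact valuations]\label{thm:exact}
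At any prices $p$, the logarithmic rule sells out every item with $p_j\le p^*_j$. Consequently, its incentive ratio is $1$. Moreover, in every coarse correlated equilibrium of the resulting game, each seller $k$ has expected revenue $p^*(J_k)$.
\end{theorem}

\begin{proof}
If $Z\ne\emptyset$, Lemma~\ref{lem:paths} gives an exchange path with $\lambda_{j_0}\le1<\lambda_{j_m}$. By \eqref{eq:mbb},
\[
\prod_{s=1}^m\frac{\beta_{i_sj_{s-1}}}{\beta_{i_sj_s}}\ge\frac{\lambda_{j_m}}{\lambda_{j_0}}>1 .
\]
Undoing the path raises the logarithmic objective, a contradiction. So each seller secures $p^*(J_k)$ by posting its competitive prices, whatever the others do. These amounts sum to $B$, which bounds the total revenue. Both consequences follow.
\end{proof}

\section{Rationing with Estimates and Ownership}\label{sec:theta}

In this section the rule knows who owns each item, but sees the buyers' tastes only through an estimate. It cannot then ensure exact stability, and our lower bound does not ask it to.

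\begin{theorem}[Exact cost of estimation error]\label{thm:theta}
Let $\rho>1$. Among rules whose further information is the ownership and a $\rho$-estimate, the least incentive ratio is $1+1/\theta(\rho)$. More precisely:
\begin{enumerate}
\item for each $n\ge2$, every such rule has ratio at least $1+(1-1/n)/\theta(\rho)$ on markets with $n+1$ sellers;
\item some deterministic $\rho^2$-stable rule has ratio at most $1+1/\theta(\rho)$.
\end{enumerate}
\end{theorem}

Comparing the series with a Gaussian integral gives $1/\theta(\rho)\sim2\sqrt{(\rho-1)/\pi}$ as $\rho\to1$. At $\rho=1.01$ the optimal ratio is about $1.126$. For large $\rho$ it grows like $\rho^2$.

\subsection{A Star of Chains}

\begin{example}\label{ex:star}
Fix $n\ge2$ and $T\ge1$, and put $\sigma=\rho^2$. Define
\[
a_t=\sigma^{-t(t-1)/2}\quad(1\le t\le T),\qquad a_{T+1}=\frac{a_T}{\sigma^T-1},
\]
\[
q_0=1,\qquad q_t=a_t\quad(1\le t<T),\qquad q_T=a_T+a_{T+1}.
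\]
These numbers satisfy
\begin{equation}\label{eq:q}
q_t=\sigma^ta_{t+1}\qquad(0\le t\le T).
\end{equation}

There is one \emph{hub} item and there are $n$ branches. Branch $k$ has items $g_{k,1},\dots,g_{k,T}$ and buyers $b_{k,1},\dots,b_{k,T+1}$. We write $g_{k,0}$ for the hub. Buyer $b_{k,t}$ has budget $a_t$. The last buyer $b_{k,T+1}$ accepts only $g_{k,T}$, with value and estimate $1$. For $t\le T$, buyer $b_{k,t}$ accepts two items, and its values depend on whether the branch is \emph{flat} or \emph{tilted}.
\begin{center}
\begin{tabular}{lcc}
\toprule
buyer $b_{k,t}$ & item $g_{k,t-1}$ & item $g_{k,t}$\\
\midrule
value in a flat branch & $q_{t-1}$ & $q_t$\\
value in a tilted branch & $\rho q_{t-1}$ & $q_t/\rho$\\
estimate & $\rho q_{t-1}$ & $q_t$\\
\bottomrule
\end{tabular}
\end{center}
In market $M_k$, branch $k$ is tilted and all other branches are flat. The last row is a $\rho$-estimate in each of $M_1,\dots,M_n$. Let $q$ denote the price vector that charges $q_t$ for every $g_{l,t}$.
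\end{example}

\begin{lemma}\label{lem:star}
In $M_k$, the competitive price of $g_{k,t}$ is $a_{t+1}$ for $1\le t\le T$. All other competitive prices agree with $q$.
\end{lemma}

\begin{proof}
In a flat branch $l$, each $b_{l,t}$ with $t\le T$ has bang-per-buck $1$ on both of its items. Let it spend its budget on $g_{l,t}$, and let $b_{l,T+1}$ spend on $g_{l,T}$. This sells out the branch.

In branch $k$, by \eqref{eq:q}, buyer $b_{k,t}$ with $t\le T$ has bang-per-bucks $\rho\sigma^{t-1}$ and $\sigma^t/\rho$, which are equal. For $1\le t\le T+1$, let $b_{k,t}$ buy all of $g_{k,t-1}$, whose price is $a_t$. This sells out branch $k$ and the hub.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theta}, part 1]
Let seller $k$ own branch $k$, and let one more seller own the hub. Put $\theta_T=a_2+\dots+a_{T+1}$. By Lemma~\ref{lem:star}, in $M_k$ the vector $q$ is a deviation by seller $k$ alone, whose competitive revenue is $\theta_T$.

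At prices $q$ the rule receives the same input in all $n$ markets. The buyers of each branch can spend their combined budget $1+\theta_T$ inside that branch, so the total revenue is $n(1+\theta_T)$. The hub takes at most $1$. Hence some seller $k$ has expected revenue at least $\theta_T+1-1/n$. In $M_k$ this gives a ratio of at least $1+(1-1/n)/\theta_T$. Finally, $\theta_T\to\theta(\rho)$ as $T\to\infty$.
\end{proof}

\subsection{A Matching Rule}

The chain in Example~\ref{ex:star} is the most efficient way to move competitive prices. This is the content of the following lemma, proved in Appendix~\ref{app:sens}.

\begin{lemma}[Sensitivity of competitive prices]\label{lem:sens}
Let $\rho>1$. Consider two markets with the same budgets whose values satisfy $v_{ij}/\rho\le v'_{ij}\le\rho v_{ij}$. Let $p^*$ and $p'$ be their competitive prices, and let $S=\{j:p'_j>p^*_j\}$. Then
\[
\theta(\rho)\,\bigl(p'(S)-p^*(S)\bigr)\le p^*(S).
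\]
\end{lemma}

The pair $M_1,M_2$ has $p^*(S)=\theta_T$ and $p'(S)-p^*(S)=1$, so the constant is best possible.

\begin{proof}[Proof of Theorem~\ref{thm:theta}, part 2]
Given $p$ and $w$, put $\Delta=p(J)-B$ and $R_l=p(J_l)-\Delta$. Call seller $l$ a \emph{suspect} if $w$ is a $\rho$-estimate of some values $v^l$ whose competitive prices agree with $p$ outside $J_l$. Under $v^l$, the competitive revenue of $l$ is $B-p(J\setminus J_l)=R_l$.

The rule picks a suspect $l$ with the least $R_l$ and runs the logarithmic rule for $v^l$. If there is no suspect, it runs the logarithmic rule for $w$. The values it uses are within a factor $\rho$ of the true ones in either direction. So the allocation is revenue-optimal and $\rho^2$-stable.

Suppose $p$ agrees with $p^*$ outside $J_k$. Then $k$ is a suspect and $R_k=p^*(J_k)$. If $l=k$, Theorem~\ref{thm:exact} applied to $v^l$ shows that all items outside $J_k$ sell out, so $k$ earns at most $R_k$.

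Now let $l\ne k$, and let $p'$ be the competitive prices for $v^l$. Put $S=\{j:p'_j>p^*_j\}$ and $S'=\{j:p'_j<p^*_j\}$. Both price vectors sum to $B$, so
\[
F:=p'(S)-p^*(S)=p^*(S')-p'(S').
\]
Also $F\ge p'(J_k)-p^*(J_k)=\Delta$, because $p'=p$ on $J_k$. The disjoint sets $S$ and $S'$ lie in $J_k\cup J_l$. Applying Lemma~\ref{lem:sens} in both directions gives
\[
2\theta(\rho)F\le p^*(S)+p'(S')\le\sum_{j\in J_k\cup J_l}\min\{p^*_j,p'_j\}\le R_k+R_l\le2R_k .
\]
Seller $k$ therefore earns at most $p(J_k)=R_k+\Delta\le(1+1/\theta(\rho))R_k$.
\end{proof}

\section{Rationing with Preferences}\label{sec:pref}

We now let the rule see the true preferences at the posted prices, and we require its allocation to be stable. We first withhold the ownership. Proofs omitted from this section are in Appendix~\ref{app:pref}.

\begin{theorem}[Ownership-blind rules]\label{thm:blind}
Let $r(\rho)$ be the infimum of the incentive ratios of stable rules whose further information is the preferences and a $\rho$-estimate. Then
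\begin{align*}
2-\frac1{\rho^2}&\le r(\rho)\le2-\frac1{\rho^2+1}&&\text{for }\rho>1,\\
1+\frac{\sqrt{\ln\rho}}8&\le r(\rho)\le1+4\sqrt{\ln\rho}&&\text{for }1<\rho\le e.
\end{align*}
Among stable rules whose further information is the preferences alone, the least ratio is exactly $2$. All the lower bounds hold with two sellers.
\end{theorem}

\begin{proof}[Proof of the lower bounds]
We use the markets of Example~\ref{ex:star} with a different ownership. In $M_k$, seller 2 owns the terminal items $g_{l,T}$ with $l\ne k$, and seller 1 owns everything else. By Lemma~\ref{lem:star}, the competitive revenue of seller 1 is
\[
R=n(a_1+\dots+a_{T-1})+a_T+a_{T+1}.
\]
For small $\delta>0$, charge $(1-\delta)^{T-t}q_t$ for every $g_{l,t}$, including the hub. In each $M_k$ this is a deviation by seller 1 alone. Every $b_{l,t}$ with $t\le T$ now strictly prefers $g_{l,t-1}$ to $g_{l,t}$, whether its branch is flat or tilted. So the rule receives the same input in all $n$ markets.

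Let $d_t=q_t-(1-\delta)^{T-t}q_t$ be the discount at depth $t$. For small $\delta$ all money can be spent: for $t\le T$, let $b_{l,t}$ spend $d_t+\dots+d_T$ on $g_{l,t-1}$ and the rest on $g_{l,t}$, and let $b_{l,T+1}$ spend on $g_{l,T}$. Hence every allocation returned by the rule exhausts all budgets.

Fix such an allocation, and let $s_{l,t}$ be the amount that $b_{l,t}$ spends on $g_{l,t-1}$. By stability the hub sells out, so $\sum_ls_{l,1}=(1-\delta)^T$. For $1\le t<T$, stability says that either $b_{l,t+1}$ spends everything on $g_{l,t}$ or that item sells out. Thus
\[
s_{l,t+1}\ge\min\{a_{t+1},\,s_{l,t}-d_t\}.
\]
Since $1=a_1\ge\dots\ge a_T$, it follows that, as $\delta\to0$,
\[
\sum_ls_{l,T}\ge\sum_l\min\{a_T,s_{l,1}\}-O(\delta)\ge a_T-O(\delta).
\]
Item $g_{l,T}$ earns $q_T-s_{l,T}$, and all money is spent. So in $M_k$ seller 1 earns $R+\sum_{l\ne k}s_{l,T}$. Averaging over $k$ and over the rule's randomness, and letting $\delta\to0$, we obtain
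\begin{equation}\label{eq:lower}
r(\rho)\ge1+\Bigl(1-\frac1n\Bigr)\frac{a_T}{R}.
\end{equation}

For $T=1$ we have $R=\sigma/(\sigma-1)$, and letting $n\to\infty$ gives $r(\rho)\ge2-1/\rho^2$. A rule without estimates is subject to this bound for every $\rho$, so its ratio is at least $2$.

For $\varepsilon=\ln\rho\le1$, take $n=2$ and $T=\lceil1/(2\sqrt\varepsilon)\rceil$. Then $T-1\le1/(2\sqrt\varepsilon)\le T\le1/\sqrt\varepsilon$, so $a_T=e^{-\varepsilon T(T-1)}\ge e^{-1/2}>1/2$. Using $\sigma^T-1\ge2\varepsilon T$,
\[
\frac R{a_T}\le4(T-1)+1+\frac1{2\varepsilon T}\le\frac4{\sqrt\varepsilon}.
\]
Now \eqref{eq:lower} gives $r(\rho)\ge1+\sqrt\varepsilon/8$.
\end{proof}

When $T=1$, every stable allocation exhausts all budgets, because each terminal item costs as much as the combined budget of its two buyers. The lower bound of $2$ therefore also applies to procedures that are stable but not always revenue-optimal, such as serving buyers in a random order.

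The deviation for $T=1$ discounts one item to attract a rival's buyers and overcharges the displaced buyer for another. \citet[Section 5]{lt} use this maneuver for a seller that sets its own priorities. Theorem~\ref{thm:blind} shows that the seller needs no control over priorities. It needs only that the rule ignores ownership.

\begin{proposition}\label{prop:both}
Some stable rule whose further information is the preferences and the ownership has incentive ratio $1$.
\end{proposition}

\section{Budget Depletion at Maximin Equilibria}\label{sec:half}

Under the logarithmic rule, every equilibrium spends all the money, by Theorem~\ref{thm:exact}. We finish by showing how far the maximin concept falls short of this.

Following Li and Tang, $(p,f)$ is a \textbf{maximin equilibrium} if $f$ is revenue-optimal and stable at $p$, and, for every seller $k$ and every change of its own prices, some revenue-optimal stable allocation at the new prices pays $k$ at most $f(J_k)$.

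\begin{theorem}[Budget depletion]\label{thm:half}
Every maximin equilibrium satisfies $f(J)\ge B/2$. For every $\eta>0$, some market has a maximin equilibrium with $f(J)\le(1/2+\eta)B$.
\end{theorem}

The first statement is proved in Appendix~\ref{app:half}. The following construction proves the second.

\begin{proof}[Proof of the second statement]
Take $n\ge9$ sellers. Seller $k$ owns the three items in the table. For each $k$ there is a \emph{regular} buyer with budget $1$ and a \emph{captive} buyer with budget $1-2/\sqrt n$.
\begin{center}
\begin{tabular}{llcc}
\toprule
item & acceptable to & value & price\\
\midrule
$h_k$ & all regular buyers & $1/\sqrt n$ & $1/n$\\
$c_k$ & regular buyer $k$ & $1$ & $1$\\
$e_k$ & captive buyer $k$ & $1$ & $1/n$\\
\bottomrule
\end{tabular}
\end{center}
Regular buyer $k$ buys all of $h_k$ and spends the rest on $c_k$. Captive buyer $k$ buys all of $e_k$. This allocation is stable and revenue-optimal. Each seller earns $1+1/n$, and the fraction of money spent is $(1+1/n)/(2-2/\sqrt n)$, which tends to $1/2$.

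Let seller $k$ change its prices arbitrarily. Serve regular buyer $k$ first and then the other buyers, each buying greedily by bang-per-buck. The result is stable. Regular buyer $k$ and the captive buyers spend as much as they could if they were alone. Every other regular buyer $l$ spends its whole budget, since $c_l$ can absorb it. So the result is also revenue-optimal.

We claim that $c_k$ and $h_k$ each earn at most $1/\sqrt n$. This is clear for an item priced at most $1/\sqrt n$. At a higher price, its bang-per-buck is below $\sqrt n$. Regular buyer $k$ then reaches it only after buying every $h_l$ with $l\ne k$, and has at most $1/n$ left. Nobody else accepts $c_k$. Nobody else buys $h_k$ at such a price, since its bang-per-buck is below $1$ and regular buyer $l$ prefers $c_l$. This proves the claim.

Item $e_k$ earns at most $1-2/\sqrt n$. So seller $k$ earns at most $1$ in total, which is less than before.
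\end{proof}

\section{Conclusion and Future Works}

The stability of competitive prices under non-personalized competition can be strengthened from maximin to Nash equilibrium. A rule achieves this if it knows the exact valuations, or the preferences together with the ownership. In the two other information models we studied, a small relative error $\varepsilon$ in the valuations allows a worst-case gain of order $\sqrt\varepsilon$ under every revenue-optimal rule.

Several questions remain. We have not determined $r(\rho)$ exactly for finite $\rho>1$. The rules of Theorem~\ref{thm:theta} and Proposition~\ref{prop:both} search over valuations, and we do not know whether they can be run in polynomial time. Finally, our lower bounds for rules concern the competitive prices, and they leave open which other equilibria a poorly informed rule admits.

\appendix

\section{Proof of Lemma~\ref{lem:paths}}\label{app:paths}

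Send flow $(f^*_{ij}-f_{ij})^+$ from item $j$ to buyer $i$, and flow $(f_{ij}-f^*_{ij})^+$ from $i$ to $j$. The net outflow of item $j$ is $p^*_j-f_j$. The net inflow of a buyer is its unspent money under $f$. Decompose this flow into cycles and simple paths, where the paths lead from vertices with positive net outflow to vertices with positive net inflow. Keep the paths that start in $Z$. They satisfy item 1.

Suppose a kept path ends at a buyer $i_m$. That buyer has unspent money. Undo the path up to $j_{m-1}$, and let $i_m$ spend the same small amount on $j_{m-1}$. This is feasible because $j_0$ is not sold out, and it increases the revenue, a contradiction.

So every kept path is an exchange path ending at an item $j$ with $p^*_j<f_j\le p_j$. The weight ending there is at most $f_j-p^*_j$, which gives item 2. Item 3 holds because the flow into $j$ is at most $f_j\le p_j$ and the flow out of $j$ is at most $f^*_j=p^*_j$. \qed

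\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}

Let $\sigma=\rho^2$ and $D_j=p'_j/p^*_j$, and fix an equilibrium allocation in each market. Suppose buyer $i$ buys $j$ in the first market and $h$ in the second. Then $v_{ij}/p^*_j\ge v_{ih}/p^*_h$ and $v'_{ih}/p'_h\ge v'_{ij}/p'_j$. Multiplying these gives
\[
\frac{D_h}{D_j}\le\frac{v_{ij}}{v'_{ij}}\cdot\frac{v'_{ih}}{v_{ih}}\le\sigma .
\]
For $t\ge1$ let $S_t=\{j:D_j>\sigma^{t-1}\}$, so that $S_1=S$. A buyer who spends on $S_{t+1}$ in the second market spends its whole budget on $S_t$ in the first. Hence $p'(S_{t+1})\le p^*(S_t)$.

Put $F_t=p'(S_t)-p^*(S_t)$ and $m_t=p^*(S_t\setminus S_{t+1})$. The last inequality, and the bound $D_j\le\sigma^t$ on $S_t\setminus S_{t+1}$, give
\[
F_{t+1}\le m_t,\qquad F_t-F_{t+1}\le(\sigma^t-1)m_t .
\]
Define $c_t=\sum_{s\ge t}\sigma^{-(t+(t+1)+\dots+s)}$. Then $c_1=\theta(\rho)$ and $\sigma^tc_t=1+c_{t+1}$. Comparing the series term by term shows $c_t\ge c_{t+1}$. Therefore
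\begin{align*}
c_tF_t-c_{t+1}F_{t+1}
&=c_t(F_t-F_{t+1})+(c_t-c_{t+1})F_{t+1}\\
&\le(\sigma^tc_t-c_{t+1})\,m_t=m_t .
\end{align*}
Since $S_t$ is empty for large $t$, summing over $t$ gives $\theta(\rho)F_1\le p^*(S)$. \qed

\section{Missing Proofs in Section~\ref{sec:pref}}\label{app:pref}

\subsection{Upper Bounds in Theorem~\ref{thm:blind}}

\textbf{The rule.}
For each acceptable pair define the score
\[
\omega_{ij}=\min\{w_{ih}/p_h:\ i\text{ weakly prefers }h\text{ to }j\}.
\]
Then $\beta_{ij}\le\omega_{ij}\le\rho\beta_{ij}$, and a weakly preferred item has a weakly higher score. Let $u_{ij}$ be the number of acceptable items that $i$ ranks strictly below $j$. The rule lexicographically maximizes
\[
\Bigl(f(J),\ \sum f_{ij}\ln\omega_{ij},\ \sum f_{ij}u_{ij}\Bigr).
\]
Without an estimate, it sets every score to $1$. Moving money to a strictly preferred item weakly raises the second objective and strictly raises the third. Together with revenue-optimality, this makes the output stable.

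\textbf{Exchange paths.}
Let $p$ agree with $p^*$ outside $J_k$, and put $R=p^*(J_k)$. Take the paths of Lemma~\ref{lem:paths} that start outside $J_k$. Their total weight is $G=\sum_{j\notin J_k}(p^*_j-f_j)$, and $f(J_k)\le B-f(J\setminus J_k)=R+G$. It remains to bound $G/R$.

Call an item \emph{cheap} if $\lambda_j<1$ and \emph{dear} if $\lambda_j>1$. All cheap and dear items lie in $J_k$. Each path starts at markup $1$ and ends at a dear item. For step $s$ of a path, put
\[
x_s=\frac{\lambda_{j_s}}{\lambda_{j_{s-1}}},\qquad y_s=\frac{\omega_{i_sj_{s-1}}}{\omega_{i_sj_s}}.
\]
By \eqref{eq:mbb} and the properties of the scores,
\begin{equation}\label{eq:steps}
y_s\ge x_s/\rho\quad\text{always},\qquad y_s\ge1\quad\text{if }x_s\ge1 .
\end{equation}
Undoing a prefix cannot raise the second objective, so
\begin{equation}\label{eq:prefix}
y_1y_2\cdots y_s\le1\qquad\text{for every }s.
\end{equation}

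Let $j_d$ be the first dear item of a path. Some cheap item precedes it. Otherwise $x_1=\dots=x_{d-1}=1<x_d$. By \eqref{eq:mbb}, undoing this prefix would then move every buyer to a weakly preferred item and one buyer to a strictly preferred item. This would improve the lexicographic objective, with or without an estimate.

\textbf{The bounds $2$ and $2-1/(\rho^2+1)$.}
Define the cost of a path as the sum of $1/\lambda_j$ over its cheap and dear items. At most $p_j$ weight enters item $j$, so the weighted sum of all costs is at most $\sum_{j\in J_k}p_j/\lambda_j=R$. Every path contains a cheap item and so costs at least $1$. Hence $G\le R$, which proves the ratio $2$ without estimates.

With an estimate, we claim that every path costs at least $1+\rho^{-2}$. This is clear if two cheap items precede $j_d$. Otherwise exactly one does, say with markup $1/\mu$, where $\mu>1$. By \eqref{eq:steps}, the step into it has $y_s\ge1/(\mu\rho)$, the step into $j_d$ has $y_d\ge\lambda_{j_d}/\rho$, and all other steps up to $d$ have $y_s\ge1$. So \eqref{eq:prefix} gives $\lambda_{j_d}\le\mu\rho^2$, and the cost is at least
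\[
\mu+\frac1{\mu\rho^2}\ge1+\frac1{\rho^2}.
\]
Thus $G/R\le\rho^2/(\rho^2+1)$, as required.

\textbf{The square-root bound.}
Suppose exactly $t$ of the interior items $j_1,\dots,j_{m-1}$ of a path are cheap or dear. Then at most $2t+1$ steps have $x_s\ne1$. Since $\prod_sx_s=\lambda_{j_m}$, \eqref{eq:steps} and \eqref{eq:prefix} give $\lambda_{j_m}\le\rho^{2t+1}$.

Fix an integer $\tau\ge1$. At most $p^*_j$ weight leaves item $j$, so the paths with $t\ge\tau$ have total weight at most $R/\tau$. The remaining paths end at items of $J_k$ with markup at most $\rho^{2\tau-1}$. By item 2 of Lemma~\ref{lem:paths}, their weight is at most $(\rho^{2\tau-1}-1)R$. Therefore
\[
\frac GR\le\frac1\tau+\rho^{2\tau-1}-1 .
\]
Let $\varepsilon=\ln\rho$. If $\varepsilon\ge1/16$, then $G/R\le1\le4\sqrt\varepsilon$. Otherwise take $\tau=\lceil1/(2\sqrt\varepsilon)\rceil$, so that $(2\tau-1)\varepsilon\le\sqrt\varepsilon+\varepsilon\le\frac54\sqrt\varepsilon\le\frac5{16}$. Since $e^z-1\le\frac65z$ on $[0,\frac5{16}]$, we get $G/R\le2\sqrt\varepsilon+\frac32\sqrt\varepsilon\le4\sqrt\varepsilon$. \qed

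\subsection{Proof of Proposition~\ref{prop:both}}

Given $p$, the rule looks for values $v'$ and a seller $l$ such that $v'$ induces the observed preferences and its competitive prices $p'$ agree with $p$ outside $J_l$. If there is no such pair, it takes any $v'$ inducing the observed preferences. It then runs the logarithmic rule for $v'$. The output is revenue-optimal and stable for the true values, since the preferences are the same.

Suppose $p$ agrees with $p^*$ outside $J_k$, so that a pair $(v',l)$ exists. We show that $p'$ agrees with $p$ outside $J_k$. Theorem~\ref{thm:exact} then implies that all those items sell out, so $k$ earns at most $p^*(J_k)$.

There is nothing to prove if $l=k$. Otherwise, put $\lambda'_j=p_j/p'_j$. For every item, at least one of $\lambda_j$ and $\lambda'_j$ equals $1$. Let $S=\{j:p^*_j>p'_j\}$. For $j\in S$ we have $\lambda_j\le1\le\lambda'_j$, with one inequality strict. For $h\notin S$ we have $\lambda'_h\le1\le\lambda_h$.

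Suppose a buyer buys $j\in S$ in an equilibrium for $v$ and buys $h\notin S$ in an equilibrium for $v'$. Applying \eqref{eq:mbb} to $v$ shows that it weakly prefers $j$ to $h$ at prices $p$. Applying \eqref{eq:mbb} to $v'$ shows that it weakly prefers $h$ to $j$. One of these preferences is strict, a contradiction.

So every buyer who spends on $S$ under $v$ spends its whole budget on $S$ under $v'$. This gives $p^*(S)\le p'(S)$, and hence $S=\emptyset$. Both price vectors sum to $B$, so $p'=p^*$, which agrees with $p$ outside $J_k$. \qed

\section{Missing Proof in Section~\ref{sec:half}}\label{app:half}

Let $(p,f)$ be a maximin equilibrium. Start from the buyers with unspent money. Repeatedly move from a buyer to any item acceptable to it, and from an item to any buyer who spends on it. Let $I'$ and $J'$ be the buyers and items reached.

Every item in $J'$ is sold out, since otherwise there would be an augmenting path. Buyers in $I'$ accept only items in $J'$, and only they spend on these items. Buyers outside $I'$ exhaust their budgets. Thus
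\[
f(J)=p(J')+\sum_{i\notin I'}B_i .
\]

Let $U_k$ be the total unspent money of the buyers who accept some item of seller $k$. Suppose $k$ raises all its prices above $B$. The old payments remain feasible, and a further $U_k$ can be spent on $J_k$. So every revenue-optimal allocation at the new prices has revenue at least $f(J)+U_k$, and the buyers in $I'$ spend at least $p(J')+U_k$. They can pay the other sellers at most $p(J')$. Hence the deviation guarantees seller $k$ at least $U_k$.

The equilibrium condition now gives $f(J_k)\ge U_k$. Every buyer accepts some item, so
\[
f(J)\ge\sum_kU_k\ge B-f(J),
\]
that is, $f(J)\ge B/2$. \qed

\end{document}
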